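# How Many Classes Survive a Noise-Aware Adversary? Exact Thresholds for Robust Gaussian Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In binary Gaussian hypothesis testing, an $\ell_\infty$-bounded adversary gains nothing from seeing the noise, against either the minimax rule or the generalized likelihood ratio test (GLRT). We ask how many classes can be distinguished under such an attack, and whether that number depends on the adversary's knowledge of the noise. For $e^{dR}$ classes with random means in dimension $d$, we find the limiting minimax accuracy at every noise level and attack budget. It is governed by thresholds $R_2\le R_3\le\cdots$, each given by a convex program on one coordinate. The accuracy of the best deterministic classifier falls from one to zero at $R_2$. That of the best randomized classifier tends to exactly $1/L$ between $R_L$ and $R_{L+1}$. If the entries of the means take two values, the thresholds coincide and knowledge of the noise is useless. For every larger finite alphabet and all small budgets, every step $1/2,1/3,\dots$ occurs, while the GLRT defeats all noise-agnostic attacks throughout this range. The GLRT also attains $R_2$ to first order in the budget.

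## I. Introduction

An attacker of a machine learning system sees a sample before perturbing it. In a signal-plus-noise model, it therefore knows the noise, which a classical jammer does not. Puranik, Madhow and Pedarsani [1] call these two adversaries *noise-aware* and *noise-agnostic*. For two Gaussian classes, they show that a single attack is optimal for both. For more classes, where the minimax rule is unknown, they compare the GLRT with a pairwise robust linear (PRL) classifier, and the two adversaries perform similarly in their three-class example.

In this paper, we measure an adversary by the number of classes that a defender can still tell apart. We take $e^{dR}$ classes whose means have independent entries. Without an attack, the critical rate is Shannon's mutual information. Under a noise-aware attack, one might expect it to be the smallest mutual information $R_\infty$ that the attacker can induce. In general the critical rate is smaller, and the limiting minimax accuracy is as follows.

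| Rate | Deterministic classifiers | Randomized classifiers |
|---|---|---|
| $R<R_2$ | $1$ | $1$ |
| $R_L<R<R_{L+1}$, $L\ge2$ | $0$ | $1/L$ |
| $R>R_\infty$ | $0$ | $0$ |

Informally, $R_L$ is the rate at which a typical sample can first be merged with typical samples of $L-1$ other classes.

**Contributions:**

- We establish the table for every compactly supported distribution of the entries and every budget.
- We identify optimal defenses. Below $R_2$, the pairwise architecture of the PRL classifier suffices, with a suitable coordinate-wise nonlinearity.
- We show that knowledge of the noise leaves the critical rate unchanged for two-valued means. At small budgets, it strictly lowers that rate for every larger finite alphabet.
- We compute the first-order cost of the attack, and show that no deterministic classifier improves on the GLRT at that order.

**Notation:** Vectors are bold, and $\mathbf x[i]$ is a coordinate. Logarithms are natural. We write $\phi$ for the standard Gaussian density and its law, KL for relative entropy, and $h_b$ for binary entropy. The double-sided ReLU is $g_\epsilon(x)=\operatorname{sign}(x)\max(0,|x|-\epsilon)$.

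## II. Related Work

Optimal robust classifiers are known for binary and certain ternary Gaussian models [2], [3]. For general multi-class problems, the randomized minimax risk has been expressed through multimarginal optimal transport [4] and through linear programs on conflict hypergraphs [5]. These programs grow with the number of classes. We evaluate their limit for exponentially many Gaussian classes, and our converse uses their packing constraints. Gnecco Heredia et al. [6] identify the deterministic problem with integer set packing, and construct discrete distributions for which randomization gains almost $1/2$. Our results produce this gap for typical Gaussian mixtures whenever $R_2<R<R_3$.

A noise-agnostic adversary who knows the class corresponds to an arbitrarily varying channel under maximal error. The closest work there is by Csiszár and Körner [7], whose decoder also compares codewords in pairs. Our noise-agnostic bound adapts their concentration argument. Without channel noise, list-decoding thresholds of random codes are studied in [8], and list decoding for general adversarial channels in [9]. Suresh, Ruzomberka and Love [10] treat binary channels whose adversary observes past outputs. Our adversary sees the entire noise vector in advance.

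Our converses draw on soft covering [11], the dense-model method for sparse random structures [12], and the same-set hitting theorem of Hązła, Holenstein and Mossel [13].

## III. Elimination-Based Defense

Consider $M=\lceil e^{dR}\rceil$ equiprobable hypotheses, with $R>0$:
$$\mathcal H_k:\ \mathbf X=\boldsymbol\mu_k+\mathbf e+\mathbf N,\qquad \|\mathbf e\|_\infty\le\epsilon,\quad \mathbf N\sim\mathcal N(\mathbf 0,I_d).$$
Here $\epsilon>0$, and other noise variances follow by scaling. The entries $\boldsymbol\mu_k[i]$ are independent with law $P$, whose support $\mathcal U$ is compact with diameter $\Delta$. Both players know all the means. Limits of accuracies are in probability over the means as $d\to\infty$. Throughout, $(U,N)\sim P\times\phi$ and $Z=U+N$.

**Minimax formulation:** A randomized classifier is a Borel map $h=(h_1,\dots,h_M)$ into the probability simplex. Its noise-aware accuracy is
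$$A(h)=\frac1M\sum_k\mathbb E_{\mathbf N}\inf_{\|\mathbf e\|_\infty\le\epsilon}h_k(\boldsymbol\mu_k+\mathbf e+\mathbf N).$$
Let $A_{\rm rand}=\sup_hA(h)$, and let $A_{\rm det}$ be the supremum over $\{0,1\}$-valued classifiers. Then $1-A_{\rm det}$ is the optimum adversarial risk of [1]. Noise-agnostic accuracy is defined by moving the infimum outside the expectation.

**Elimination rules:** A *score of order* $L\ge2$ is a continuous function $\psi(u_1,\dots,u_L,x)$ on $\mathcal U^L\times\mathbb R$ that is symmetric in $u_2,\dots,u_L$, grows at most linearly in $x$, and satisfies
$$\sum_{l=1}^L\psi(u_l,u_{-l},x)\ge0.\tag{1}$$
Here $u_{-l}$ lists the entries other than $u_l$. Class $k$ is *eliminated* if some distinct competitors $j_2,\dots,j_L\neq k$ satisfy
$$\sum_{i=1}^d\psi(\boldsymbol\mu_k[i],\boldsymbol\mu_{j_2}[i],\dots,\boldsymbol\mu_{j_L}[i],\mathbf X[i])\ge0.$$
By (1), at most $L-1$ classes survive. The rule outputs each survivor with probability $1/(L-1)$ and assigns any remaining probability to class 1. For $L=2$ it is deterministic.

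**Relation to the GLRT, PRL and minimum distance rules:** Apart from their behavior when there is no clear winner, these are the order-two rules with scores
$$\begin{aligned}
\psi_{\rm GLRT}(u,u',x)&=\tfrac12g_\epsilon(x-u)^2-\tfrac12g_\epsilon(x-u')^2,\\
\psi_{\rm PRL}(u,u',x)&=2g_\epsilon\big(\tfrac{u'-u}2\big)\big(x-\tfrac{u+u'}2\big),\\
\psi_0(u,u',x)&=\log\phi(x-u')-\log\phi(x-u).
\end{aligned}$$

For a general score, take $U_2,\dots,U_L$ independent with law $P$, and define
$$\lambda(u,n)=-\log\mathbb E\exp\max_{|e|\le\epsilon}\psi(u,U_2,\dots,U_L,u+n+e),\qquad J(\psi)=\frac{\mathbb E\lambda(U,N)}{L-1}.$$

**Observation 1.** *If $R<J(\psi)$, the elimination rule has noise-aware accuracy at least $1/(L-1)-o(1)$.*

Indeed, condition on $\boldsymbol\mu_k$ and $\mathbf N$. By Markov's inequality and a union bound, the probability that some attack eliminates $k$ is at most $M^{L-1}\exp(-\sum_i\lambda(\boldsymbol\mu_k[i],\mathbf N[i]))$. This tends to zero in probability by the law of large numbers.

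## IV. Many-Class Gaussian Hypothesis Testing

An *$L$-confusion* is an exchangeable law $Q$ of pairs $\omega_l=(U_l,N_l)$, $1\le l\le L$, each distributed as $P\times\phi$, under which the $L$ numbers $Z_l=U_l+N_l$ lie in an interval of length $2\epsilon$. Define
$$\mathcal D(Q)=\mathrm{KL}\big(Q_{U_1,\dots,U_L,N_1}\,\|\,P^L\times\phi\big),\qquad R_L=\frac{\min_Q\mathcal D(Q)}{L-1}.$$
The $L$-confusions form a weakly compact convex set, and $\mathcal D$ is convex and lower semicontinuous, so the minimum exists. In particular, $R_2=\min I(U_2;U_1,N_1)$. Also let
$$R_\infty=\inf I(U;U+N+E),$$
where $E$ may depend randomly on $(U,N)$, subject to $|E|\le\epsilon$.

**Proposition 1.** *If $R<R_2$, then $A_{\rm det}\to1$ and $A_{\rm rand}\to1$. If $R>R_2$, then $A_{\rm det}\to0$. If $R_L<R<R_{L+1}$, then $A_{\rm rand}\to1/L$. If $R>R_\infty$, then $A_{\rm rand}\to0$.*

This is our main result. It follows from Observations 1 and 2 and Propositions 2–4.

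The chain rule and exchangeability give
$$\mathcal D(Q)=\sum_{l=2}^LI_l,\qquad I_l=I(U_l;N_1,U_1,\dots,U_{l-1}),\qquad I_2\le\dots\le I_L.\tag{2}$$
The monotonicity holds because dropping $U_l$ from the second argument of $I_{l+1}$ leaves a quantity equal to $I_l$.

**Observation 2.** *The sequence $R_L$ is nondecreasing and converges to $R_\infty$. If $\mathcal U$ is finite and $R_2<R_3$, it is strictly increasing.*

The proof is in Appendix B.

### A. Optimal defense

**Proposition 2.** *For every $R'<R_L$, some bounded score of order $L$ has $J(\psi)>R'$.*

*Proof:* Let $\rho=P^L\times\phi$. The Donsker–Varadhan formula states that $\mathcal D(Q)=\sup_\gamma(\mathbb E_Q\gamma-\log\mathbb E_\rho e^\gamma)$, over bounded continuous $\gamma(u_1,\dots,u_L,n_1)$. The expression is continuous in each argument, affine in $Q$ and concave in $\gamma$. Sion's minimax theorem therefore gives one $\gamma$ such that
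$$\mathbb E_\rho e^\gamma\le1,\qquad \min_Q\mathbb E_Q\gamma>(L-1)R'.$$
Averaging $\gamma$ over permutations of $u_2,\dots,u_L$ preserves both properties.

Let $c=\sum_l\gamma(u_l,u_{-l},n_l)$ when the numbers $u_l+n_l$ have range at most $2\epsilon$, and $c=\infty$ otherwise. Since $c$ is symmetric, its minimum expectation over all couplings of $L$ copies of $P\times\phi$ exceeds $L(L-1)R'$.

For a lower semicontinuous cost bounded below, multimarginal Kantorovich duality [14] equates this minimum with the supremum of $\sum_l\mathbb Ea_l$ over bounded continuous functions satisfying $\sum_la_l(u_l,n_l)\le c$. Averaging over permutations, we obtain one function $a$ with
$$\sum_la(u_l,n_l)\le c,\qquad \mathbb Ea(U,N)>(L-1)R'.$$
Set
$$\psi(u_1,\dots,u_L,x)=\min_{n:\,|u_1+n-x|\le\epsilon}\big[\gamma(u_1,\dots,u_L,n)-a(u_1,n)\big].$$
This is bounded and continuous. The minimizers $n_l$ of the $L$ terms in (1) place every $u_l+n_l$ within $\epsilon$ of $x$, so (1) holds. Moreover, $\psi$ at $x=u_1+n+e$ is at most $\gamma-a$ at $n$ whenever $|e|\le\epsilon$. Jensen's inequality now gives
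$$(L-1)J(\psi)\ge\mathbb Ea-\log\mathbb E_\rho e^\gamma>(L-1)R'.\qquad\blacksquare$$

### B. Worst-case attack

**Proposition 3.** *If $R>R_L$, then $A_{\rm rand}\le1/L+o(1)$.*

*Proof:* Take an optimal $L$-confusion $Q$, and $R_L<R'<R$. Let $w_s$ be the density of $(U_1,N_1,U_2,\dots,U_{s+1})$ with respect to $P\times\phi\times P^s$, extended to vectors by multiplying over coordinates. Note that $w_0=1$. Let $\Gamma_k(\mathbf n)$ be the average of
$$w_{L-1}(\boldsymbol\mu_k,\mathbf n,\boldsymbol\mu_{j_2},\dots,\boldsymbol\mu_{j_L})$$
over ordered tuples of distinct competitors. We first show that
$$\mathbb E|\Gamma_k(\mathbf N)-1|\to0,\tag{3}$$
where the expectation includes the means.

Form $\tilde\Gamma_k$ by replacing a term with zero if some $s\ge1$ of its competitors have $w_s>e^{dsR'}$. By (2), the one-coordinate mean of $\log w_s$ under $Q$ is at most $sR_L$. The law of large numbers under $Q$ gives $\mathbb E\tilde\Gamma_k\to1$.

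Consider two truncated terms with exactly $s$ competitors in common. Given those competitors, $\boldsymbol\mu_k$ and $\mathbf N$, the terms are independent, and each has mean at most $w_s\mathbf 1\{w_s\le e^{dsR'}\}$. Their product thus has expectation at most $e^{dsR'}$. Such pairs form a fraction $O(M^{-s})$ of all pairs, so $\mathbb E\tilde\Gamma_k^2\le1+o(1)$. Hence $\tilde\Gamma_k\to1$ in $L^2$. Since $\Gamma_k\ge\tilde\Gamma_k$ and $\mathbb E\Gamma_k=1$, (3) follows.

Now fix the means and any classifier, and let $f_k(\mathbf n)=\inf_{\mathbf e}h_k(\boldsymbol\mu_k+\mathbf e+\mathbf n)$. For distinct classes $k_1,\dots,k_L$, draw $\mathbf N_1,\dots,\mathbf N_L$ coordinate by coordinate from $Q$, conditioned on $U_l=\boldsymbol\mu_{k_l}[i]$ for all $l$. The $L$ samples can be moved to a common point, so
$$\sum_lf_{k_l}(\mathbf N_l)\le1.$$
Take expectations, multiply by the density of these $L$ means under $Q^d$ relative to $P^{Ld}$, and sum over ordered tuples. By exchangeability, for almost every choice of means,
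$$L\sum_k\mathbb E_{\mathbf N}[f_k\Gamma_k]\le\sum_k\mathbb E_{\mathbf N}\Gamma_k.$$
Consequently $A_{\rm rand}\le\frac1L+\frac2M\sum_k\mathbb E_{\mathbf N}|\Gamma_k-1|$, and (3) completes the proof. $\blacksquare$

Observation 1 and Proposition 3 rule out $J(\psi)>R_L$. Together with Proposition 2, this gives a second formula for the thresholds:
$$R_L=\sup\{J(\psi):\psi\text{ is a score of order }L\}.\tag{4}$$

### C. Deterministic classifiers

**Proposition 4.** *If $R>R_2$, then $\mathbb EA_{\rm det}\to0$.*

Matching samples in pairs, as above, only bounds the accuracy by $1/2$. To reach zero, we show that every set of labeled samples with nonvanishing probability contains two samples of different classes that can be merged. The proof is in Appendix A.

## V. Noise-Aware versus Noise-Agnostic Adversaries

In this section $\mathcal U$ is finite with at least two points.

### A. Small attack budgets

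Let $I_0=I(U;Z)$ and $m(z)=\mathbb E[U\mid Z=z]$. Given $Z$, draw $U_1,U_2,\dots$ independently from the posterior law of $U$. Define
$$s_L=\mathbb E\Big|U_1-\frac{U_2+\dots+U_L}{L-1}\Big|,\qquad s_\infty=\mathbb E|U-m(Z)|,\qquad s_{\rm agn}=\mathbb E\big|U-\mathbb E[m(Z)\mid U]\big|.$$

**Proposition 5.** *As $\epsilon\to0$, the following hold.*

1. *For each $2\le L\le\infty$, $R_L=I_0-\epsilon s_L+o(\epsilon)$.*
2. *$J(\psi_{\rm GLRT})=I_0-\epsilon s_2+O(\epsilon^2)$.*
3. *There is a rate $R_{\rm agn}=I_0-\epsilon s_{\rm agn}+O(\epsilon^2)$ below which the noise-agnostic accuracy of the GLRT tends to one.*

The proof is in Appendices C and D. By parts 1 and 2, the GLRT is first-order optimal among deterministic classifiers. The same is true of the minimum distance rule, by (10) below.

**Proposition 6.** *If $|\mathcal U|\ge3$, then for every sufficiently small $\epsilon>0$,*
$$0<R_2<R_3<R_4<\dots<R_\infty<R_{\rm agn}.$$

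*Proof:* Condition on $U_1$ being an interior point of $\mathcal U$. With positive probability, $U_1-U_2$ and $U_1-U_3$ have opposite signs, so the triangle inequality gives $s_3<s_2$. As $z\to\pm\infty$, $m(z)$ tends to the extreme points of $\mathcal U$. Thus $U_1-m(Z)$ takes both signs with positive probability, and Jensen's inequality gives $s_{\rm agn}<s_\infty$. Now apply Proposition 5 and Observation 2. $\blacksquare$

At any rate between $R_2$ and $R_{\rm agn}$, the GLRT is therefore almost always right against an adversary who knows the class and all the means. If that adversary also sees the noise, every deterministic classifier is almost always wrong.

### B. Examples and discussion

**Two-valued means:** Let $\mathcal U=\{a,b\}$ with $b-a>2\epsilon$, and let $\tilde u$ be $u$ moved by $\epsilon$ toward the other value. Then $\psi_{\rm PRL}(u,u',x)=\psi_0(\tilde u,\tilde u',x)$, and the maximum defining $\lambda$ is attained at $x=\tilde u+n$. Hence
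$$I(\tilde U;\tilde U+N)=J(\psi_{\rm PRL})\le R_2\le R_\infty\le I(\tilde U;\tilde U+N).$$
All thresholds coincide, and the PRL classifier attains them. Above this rate, the noise-agnostic attack $u\mapsto\tilde u$ already forces accuracy zero, by the usual strong converse. If $b-a\le2\epsilon$, moving both values to their midpoint removes all information. Thus the equivalence found in [1] for two classes extends to exponentially many classes with two-valued means.

**Three-valued means:** Let $P$ be uniform on $\{-a,0,a\}$. As $a\to0$ the posterior approaches the prior, so
$$s_2/a\to8/9,\qquad s_3/a\to22/27,\qquad s_\infty/a\to2/3.$$
For weak features, the reliable rate initially falls about $4/3$ times as fast as the mutual information $R_\infty$.

## VI. Conclusion

We have determined the limiting minimax accuracy for exponentially many Gaussian classes with random means, at all rates other than the thresholds themselves. Against a noise-aware adversary, reliable classification ends when typical samples can be merged in pairs. This can happen strictly before the mutual information is exhausted, and randomized classifiers then pass through the accuracies $1/2,1/3,\dots$.

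We have not determined whether designed means can support reliable classification above $\sup_PR_2$. It also remains to find the full range of budgets for which the thresholds are distinct.

## Appendix A. Deterministic Classifiers Above $R_2$

### A discrete statement

Let $\mathcal X$ be finite, let $\mathcal Z$ be a finite interval of integers, and let $p(x,z)=\bar P(x)W(z|x)$ have full support on $\Omega=\mathcal X\times\mathcal Z$. Fix an integer $m\ge1$. Let $Q$ be a symmetric law of $(\omega,\omega')=((x,z),(x',z'))$ with marginals $p$ and support exactly $\{|z-z'|\le m\}$. Call sets $A_k\subset\mathcal Z^n$ *separated* if points of $A_k$ and $A_j$, $j\ne k$, are always at $\ell_\infty$ distance greater than $m$.

**Lemma.** *Suppose $I_Q(x';\omega)<R'$. Let $\mathbf x_k$ be independent with law $\bar P^n$. Uniformly over finite families of weights with $0\le a_k\le e^{-nR'}$ and $\sum_ka_k\le1$,*
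$$\mathbb E\max_{(A_k)\text{ separated}}\sum_ka_kW^n(A_k|\mathbf x_k)\to0.$$

We use two published results.

- *Same-set hitting* [13, Theorem 3.1]. If a law $Q$ on a finite set $\Omega^2$ has equal marginals and positive diagonal, then for every $\delta>0$ there is $c>0$ such that $\mathbb E_{Q^n}F(\boldsymbol\omega)F(\boldsymbol\omega')\ge c$ for all $n$ and all $F:\Omega^n\to[0,1]$ with mean at least $\delta/4$.
- *Matrix Bernstein* [15, Theorem 1.4]. If independent centered self-adjoint $r\times r$ matrices satisfy $X_k\preceq KI$ and $\|\sum\mathbb EX_k^2\|\le v$, then $\Pr(\lambda_{\max}(\sum X_k)\ge t)\le r\exp(-t^2/(2v+2Kt/3))$.

*Proof:* Fix $\delta\in(0,1)$ and the corresponding $c$. Choose an integer $G$ and $0<\tau\le\delta/16$ with $1/G+9\tau<c/2$. We show that the maximum is below $\delta$ with probability tending to one.

**Step 1: Truncation.** Let $H=L^2(p^n)$, and define
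$$\kappa=\frac{dQ^n}{d(p^n\times p^n)},\qquad w(\boldsymbol\omega,\mathbf x')=\sum_{\mathbf z'}W^n(\mathbf z'|\mathbf x')\,\kappa(\boldsymbol\omega,(\mathbf x',\mathbf z')).$$
Put $B=e^{nR''}$, where $I_Q(x';\omega)<R''<R'$. Let $\tilde\kappa=\kappa$ where both $w(\boldsymbol\omega,\mathbf x')\le B$ and $w(\boldsymbol\omega',\mathbf x)\le B$, and $\tilde\kappa=0$ elsewhere. Let $T$ be the self-adjoint contraction on $H$ with kernel $\tilde\kappa$. The removed $Q^n$-mass vanishes by the law of large numbers, so for large $n$,
$$\langle F,TF\rangle\ge c/2\quad\text{whenever }0\le F\le1\text{ and }\langle F,1\rangle\ge\delta/4.\tag{5}$$

Let $\Pi$ project onto the span $V$ of the eigenvectors of $T$ whose eigenvalues exceed $\tau$ in absolute value. Let $T_1$ be the one-coordinate Markov operator of $Q$. Since $0\le\tilde\kappa\le\kappa$,
$$\tau^{2j}\dim V\le\operatorname{tr}T^{2j}\le(\operatorname{tr}T_1^{2j})^n.$$
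As $T_1$ is irreducible and aperiodic, $\operatorname{tr}T_1^{2j}\to1$. A large fixed $j$ gives $1+\dim V\le e^{nR'/2}$ for large $n$.

**Step 2: Sampling.** Divide the indices greedily into $G$ groups, each of weight at most $2/G$. Pad each group to weight $2/G$ with dummy indices having weights at most $e^{-nR'}$, independent $\mathbf x_k$, and empty $A_k$. Within a group, the numbers $b_k=Ga_k/2$ sum to one and are at most $\beta=Ge^{-nR'}$. Note that $\beta B$ is exponentially small.

Fix a group. Give arrays $f=(f_k(\mathbf z))$ the inner product
$$\langle f,f'\rangle=\sum_kb_k\sum_{\mathbf z}W^n(\mathbf z|\mathbf x_k)f_k(\mathbf z)f_k'(\mathbf z),$$
and define $(SF)_k(\mathbf z)=F(\mathbf x_k,\mathbf z)$. Say that a linear map $\Lambda$ from a finite-dimensional Hilbert space into $H$ has *block bound* $K$ if
$$\sum_{\mathbf z}W^n(\mathbf z|\mathbf x)(\Lambda v)(\mathbf x,\mathbf z)^2\le K\|v\|^2\quad\text{for all }\mathbf x,v.$$
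Suppose $\Lambda$ is independent of the group, has block bound $3B$, and satisfies $\|\Lambda\|^2\le3$. Then with probability at least $1-|\Omega|^ne^{-\tau^4/(20\beta B)}$,
$$\|S\Lambda v\|^2\le\|\Lambda v\|^2+\tau^2\|v\|^2\quad\text{for all }v.\tag{6}$$
Indeed, $(S\Lambda)^*S\Lambda=\sum_kb_kY_k$, where the $Y_k$ are independent, $0\preceq Y_k\preceq3BI$ and $\mathbb EY_k=\Lambda^*\Lambda$. Apply matrix Bernstein on $(\ker\Lambda)^\perp$, which has dimension at most $|\Omega|^n$, with bound $3\beta B$ and variance $9\beta B$.

Truncation ensures that $\sum_{\mathbf z}W^n(\mathbf z|\mathbf x)\tilde\kappa(\boldsymbol\omega',(\mathbf x,\mathbf z))$ lies in $[0,B]$, with mean at most one over $\mathbf x$. Cauchy–Schwarz then shows that $T$, and hence $T(I-\Pi)$, has block bound $B$. The scalar Chernoff bound shows that $TS^*1\le2$ everywhere, except with probability $|\Omega|^ne^{-1/(3\beta B)}$. On that event, Cauchy–Schwarz gives $(TS^*f)^2\le2\,TS^*(f^2)$ pointwise. Therefore
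$$TS^*\text{ has block bound }2B,\qquad\|TS^*\|^2\le2.\tag{7}$$

**Step 3: A dense model.** We claim that, with probability tending to one, every array $0\le f\le1$ has a model $F:\Omega^n\to[0,1]$ with
$$\|TS^*f-TF\|\le4\tau,\qquad|\langle f,1\rangle-\langle F,1\rangle|\le4\tau.\tag{8}$$
For $q\in H$, write $\Phi(q)=\langle1,Sq_+\rangle-\langle1,q_+\rangle$, where $q_+=\max(q,0)$. Draw $\mathbf z_k\sim W^n(\cdot|\mathbf x_k)$ and independent random signs $\xi_k$. Take suprema over $q\in V+\mathbb R1$ with $\|q\|\le2$. Jensen's inequality, symmetrization and the contraction principle give
$$\mathbb E\sup_q\Phi(q)\le2\,\mathbb E\sup_q\sum_k\xi_kb_kq(\mathbf x_k,\mathbf z_k)\le4\sqrt{\beta(1+\dim V)}\to0.$$
The last inequality follows by expanding $q$ in an orthonormal basis. We may thus assume that this nonnegative supremum is at most $\tau$, and that (6) holds for $\Lambda=T(I-\Pi)$.

Now let $q=Tv+s$, where $\|v\|\le1$ and $|s|\le1$. Its part $T\Pi v+s$ has $\Phi\le\tau$. The remainder has norm at most $\tau$, and its image under $S$ has norm at most $2\tau$. Hence $\Phi(q)\le4\tau$, and
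$$\langle S^*f,q\rangle\le\langle1,Sq_+\rangle\le\max_{0\le F\le1}\langle F,q\rangle+4\tau.$$
By the bilinear minimax theorem, one $F$ works for all $(v,s)$. This proves (8).

**Step 4: Contradiction.** Let $S,S'$ belong to different groups. By (7), the map $(f,F)\mapsto TS^*f-TF$ has block bound $3B$ and squared norm at most 3. It is independent of $S'$. We may therefore assume that it satisfies (6) with $S'$, for every pair of groups.

Suppose a separated family has value at least $\delta$. Let $f,f'$ be its indicator arrays on two different groups, with models $F,F'$. Separation gives $\langle f',S'TS^*f\rangle=0$. By (6) and (8), $\|S'(TS^*f-TF)\|\le5\tau$. Hence
$$\langle TF',F\rangle\le\langle f',S'TF\rangle+4\tau\le9\tau.$$
The average $\bar F$ of the $G$ models has mean at least $\delta/2-4\tau\ge\delta/4$. But $\langle\bar F,T\bar F\rangle\le1/G+9\tau<c/2$, contradicting (5). $\blacksquare$

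### Proof of Proposition 4

Fix $R_2<R'<R$. For a large integer $m$, put $\eta=2\epsilon/m$ and $\theta=2\eta$. Let $\bar P$ be the law of $\lfloor U/\eta\rfloor$. Its support $\mathcal X$ has at most $\Delta/\eta+2$ points.

**Discretizing the noise.** If $\lfloor u/\eta\rfloor=x$ and $\lfloor t/\eta\rfloor=z$, then $\phi(t-u)\ge\phi((|z-x|+1)\eta)$. Also,
$$\sum_z\eta\,\phi((|z-x|+1)\eta)\ge1-4\eta\phi(0)>1-\theta.$$
Restrict these weights to a sufficiently large finite interval $\mathcal Z$, and normalize them to obtain $W(z|x)$. Then
$$\phi(t-u)=(1-\theta)\,\eta^{-1}W(\lfloor t/\eta\rfloor\mid\lfloor u/\eta\rfloor)+\theta\,r(t|u),\tag{9}$$
where $r(\cdot|u)$ is a probability density and $\int\sup_ur(t|u)\,dt\le(1+\Delta)/\theta$.

**Discretizing the coupling.** Quantize $(U_l,Z_l)$ in an optimal 2-confusion. The resulting symmetric law $\bar Q$ has $|z-z'|\le m$ and $I_{\bar Q}(x';\omega)\le R_2$. By (9), its marginal $\bar p$ dominates $(1-\theta)p$, where $p=\bar P\times W$.

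Set $\zeta=(1-\theta)p/\bar p$. The measure $\bar Q(\omega,\omega')\zeta(\omega)\zeta(\omega')$ has mass at least $1-2\theta$ and marginals at most $(1-\theta)p$. Add a sufficiently small constant to every pair in $\Omega^2$ with $|z-z'|\le m$, and complete the marginals to $p$ on the diagonal. The resulting law $Q$ has the form required by the lemma.

The laws $Q$ and $\bar Q$ share a component of mass at least $1-2\theta$, and give $x'$ the same distribution. Comparing conditional entropies through that component yields
$$I_Q(x';\omega)\le R_2+2\theta\log|\mathcal X|+h_b(2\theta).$$
Fix $m$ so large that this is less than $R'$, and that $2\theta\log((1+\Delta)/\theta)<R-R'$.

**Conditioning.** Generate the unattacked sample $\mathbf Z$ using (9), and let $\mathcal J$ be the set of coordinates drawn from $r$. With probability tending to one, $|\mathcal J|\le2\theta d$. Condition on $\mathcal J$, on the coordinates of $\mathbf Z$ and of all means in $\mathcal J$, and on the fractional parts of $\mathbf Z[i]/\eta$ outside $\mathcal J$. These fractional parts are uniform and independent of the class, the means and the integer parts.

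The class now has posterior weights $a_k\propto\prod_{i\in\mathcal J}r(\mathbf Z[i]\mid\boldsymbol\mu_k[i])$. On the other $n=d-|\mathcal J|$ coordinates, the quantized means $\mathbf x_k$ remain independent with law $\bar P^n$, and the integer parts have law $W^n(\cdot|\mathbf x_k)$ under $\mathcal H_k$.

At most $e^{dR'}$ classes have $a_k>e^{-dR'}$. Integrating over $(\mathbf Z[i])_{i\in\mathcal J}$, the probability that the true class is among them is at most
$$M^{-1}e^{dR'}\big((1+\Delta)/\theta\big)^{|\mathcal J|}\to0.$$

Given a deterministic classifier, let $A_k$ contain the integer vectors whose corresponding sample receives label $k$ under every attack. These sets are separated: two integer vectors within distance $m$ give samples within distance $2\epsilon$, and their midpoint has only one label. The lemma shows that the remaining classes contribute $o(1)$, uniformly over classifiers. $\blacksquare$

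## Appendix B. Ordering of the Thresholds

**Monotonicity and limit.** Dropping the last pair of an optimal confusion and using (2) gives $R_{L-1}\le R_L$. Given an attack with output $Y=U+N+E$, draw $\omega_1,\dots,\omega_L$ independently from the law of $(U,N)$ given $Y$. This is an $L$-confusion with every $I_l\le I(U;Y)$, so $R_L\le R_\infty$.

Conversely, in an optimal $L$-confusion, let $Y$ be the midpoint of the range of the $Z_l$, rounded down to a multiple of $\eta$. Then $|Y-Z_l|\le\epsilon+\eta$. Given $\omega_1$, the variable $Y$ takes at most $2\epsilon/\eta+2$ values. The chain rule gives
$$(L-1)R_\infty(\epsilon+\eta)\le\sum_{l=2}^LI(U_l;Y)\le(L-1)R_L+\log(2\epsilon/\eta+2),$$
where the argument of $R_\infty$ is the budget. Let $L\to\infty$ and then $\eta\to0$. Tightness and weak lower semicontinuity of mutual information give $R_\infty(\epsilon+\eta)\to R_\infty(\epsilon)$.

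**Strictness.** Suppose $\mathcal U$ is finite and $R_{L-1}=R_L$ for some $L\ge3$. We show that $R_2=R_L$.

In an optimal $L$-confusion $Q$, all increments in (2) must equal $R_L$. Thus $U_2,\dots,U_L$ are independent given $\omega_1$, and the density in $\mathcal D(Q)$ is $\prod_{l\ge2}r(U_l|\omega_1)$, where now $r(u|\omega)=Q(U_2=u\mid\omega_1=\omega)/P(u)$.

A minimizer $\nu^*$ of $\mathrm{KL}(\cdot\|\rho)$ over a convex set satisfies $\mathrm{KL}(\nu\|\rho)\ge\mathrm{KL}(\nu\|\nu^*)+\mathrm{KL}(\nu^*\|\rho)$ throughout that set [16]. Since $\mathcal U$ is finite, every confusion has finite $\mathcal D$. Hence every $L$-confusion $\tilde Q$ satisfies
$$\mathbb E_{\tilde Q}\log r(U_2|\omega_1)\ge R_L,\tag{$*$}$$
with equality for $Q$. Taking all pairs equal gives $\mathbb E\log r(U|\omega)\ge R_L$, where $\omega=(U,N)$. As $r$ is bounded above, this logarithm is integrable, and $r(U|\omega)>0$ almost surely.

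On the event $U_1=\dots=U_L$, replace every $\omega_l$ by $\omega_1$. This preserves the constraints and the law of $(U_1,\dots,U_L,N_1)$. We may therefore assume that $Q$ has diagonal density $(P(u)r(u|\omega))^{L-1}$ relative to $P\times\phi$.

Let $Q'$ be an optimal 2-confusion of $(\omega,\omega')$. Let $Q'_\eta$ be its restriction to the event that $r(U|\omega)\ge\eta$ and $r(U'|\omega')\ge\eta$. Add to $Q$ a small multiple of the image of $Q'_\eta$ under the randomly ordered tuple $(\omega,\omega',\dots,\omega')$, and subtract the same multiple of its image under $(\omega,\dots,\omega)$. The result is an $L$-confusion, so $(*)$ gives
$$\int\big[\log r(U'|\omega)-\log r(U|\omega)\big]\,dQ'_\eta\ge0.$$
Let $\eta\to0$. Since $\sum_uP(u)r(u|\omega)=1$, we conclude that
$$R_2=\mathcal D(Q')\ge\mathbb E_{Q'}\log r(U'|\omega)\ge\mathbb E\log r(U|\omega)\ge R_L.\qquad\blacksquare$$

## Appendix C. Noise-Aware Thresholds at Small Budgets

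Let $p_Z$ be the density of $Z$, and put $\imath(u,z)=\log(\phi(z-u)/p_Z(z))$. Then $\partial_z\imath=u-m(z)$. For any function $G$, Bayes' rule gives
$$\mathbb E_{U'\sim P}\big[e^{\psi_0(u,U',z)}G(U')\big]=e^{-\imath(u,z)}\,\mathbb E[G(U)\mid Z=z].$$
In this appendix, $U_1,U_2,\dots$ are the posterior samples of Section V.

**Lower bounds.** The function $\Psi=\sum_{l=2}^L\psi_0(u_1,u_l,x)$ is a score of order $L$. It is affine in $x$ with slope $\sum_l(u_l-u_1)$. Therefore
$$J(\Psi)=I_0-\frac1{L-1}\,\mathbb E\log\mathbb E\big[e^{\epsilon|\sum_l(U_l-U_1)|}\,\big|\,U_1,Z\big].$$
A function $F$ of independent variables with bounded differences $c_l$ satisfies $\log\mathbb Ee^F\le\mathbb EF+\sum c_l^2/8$. Taking $c_l=\epsilon\Delta$ and using (4),
$$R_L\ge J(\Psi)\ge I_0-\epsilon s_L-\epsilon^2\Delta^2/8.\tag{10}$$
Since $s_L\to s_\infty$, the resulting bound on $R_L$ also holds for $L=\infty$.

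**Upper bounds.** Fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$. Let $q_0(u_1,\dots,u_L,z)>0$ be the density of $(U_1,\dots,U_L,Z)$, and let $\bar U$ be the average of the $L$ samples. When the $U_l$ are not all equal, set
$$Z_l=Z+\epsilon\chi(Z)\operatorname{sign}(U_l-\bar U).$$
Place the remaining mass on tuples whose pairs $(U_l,Z_l)$ are all equal, so as to restore the marginal $P(u)\phi(z-u)$. The required density differs from $q_0(u,\dots,u,z)$ by $O(\epsilon)$, and only on a compact set. It is thus positive for small $\epsilon$, and we obtain an $L$-confusion.

Let $q_\epsilon$ be its density for $(U_1,\dots,U_L,Z_1)$, with derivative $\dot q$ at $\epsilon=0$. Since the law of $(U_1,Z_1)$ is fixed, $\dot q$ integrates to zero against functions of $(u_1,z)$. Up to such a function, the log-density in $\mathcal D$ at $\epsilon=0$ equals $\Psi$. The derivative of $\mathcal D$ is therefore $\sum_u\int\dot q\,\Psi\,dz$.

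On constant tuples, $\Psi=0$. On the others, $\dot q=-\partial_z(\chi\operatorname{sign}(u_1-\bar u)q_0)$. Integration by parts gives
$$\frac{d\mathcal D}{d\epsilon}\Big|_{0}=-\mathbb E\Big[\chi(Z)\Big|\sum_l(U_l-U_1)\Big|\Big].$$
At $\epsilon=0$ we have $\mathcal D=(L-1)I_0$. Letting $\chi\uparrow1$ proves $R_L\le I_0-\epsilon s_L+o(\epsilon)$.

For $L=\infty$, use $E=-\epsilon\chi(U,Z)$, where each $\chi(u,\cdot)$ is smooth and compactly supported, with values in $[-1,1]$. The derivative of $I(U;Z+E)$ at zero is $-\mathbb E[\chi\,\partial_z\imath]$. Approximating $\operatorname{sign}(u-m(z))$ by $\chi$ completes part 1.

**The GLRT.** Uniformly in $x$, $\frac12g_\epsilon(x)^2=\frac12x^2-\epsilon|x|+O(\epsilon^2)$. Thus
$$\psi_{\rm GLRT}(u,u',x)=\psi_0(u,u',x)+\epsilon(|x-u'|-|x-u|)+O(\epsilon^2).\tag{11}$$
The coefficient of $\epsilon$ is bounded and Lipschitz. Maximizing over $e$ and applying Bayes' rule gives
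$$J(\psi_{\rm GLRT})=I_0-\epsilon\,\mathbb E\big[|U_1-U_2|+|Z-U_2|-|Z-U_1|\big]+O(\epsilon^2).$$
The last two terms cancel by exchangeability, proving part 2. $\blacksquare$

## Appendix D. The GLRT Against Noise-Agnostic Attacks

Write $\psi=\psi_{\rm GLRT}$, and define
$$a(u,x)=-\log\mathbb E_{U'\sim P}e^{\psi(u,U',x)},\qquad R_{\rm agn}=\sum_uP(u)\min_{|e|\le\epsilon}\mathbb E\,a(u,u+e+N).$$
By (11), $a=\imath+\epsilon b+O(\epsilon^2)$, where $b(u,x)=|x-u|-\mathbb E[\,|x-U|\mid Z=x]$. The function $b$ is bounded and Lipschitz, and $\mathbb Eb(U,Z)=0$. Also, $\partial_z^2\imath=-\operatorname{Var}(U\mid Z=z)$ is bounded. Taylor expansion in $e$ gives $R_{\rm agn}=I_0-\epsilon s_{\rm agn}+O(\epsilon^2)$.

Fix $R<R'<R_{\rm agn}$. By symmetry it suffices to treat class 1. Condition on $\boldsymbol\mu_1$, whose empirical law we may assume tends to $P$.

Since $a(u,x)\le-\log P(u)$, we have $R<H(P)$. The probability that some competitor differs from $\boldsymbol\mu_1$ in fewer than $\beta d$ coordinates is at most
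$$M\exp\Big(-d\big[H(P)-h_b(\beta)+\beta\log\min_uP(u)-o(1)\big]\Big).$$
This vanishes for a small fixed $\beta>0$. Call a competitor *distant* if it differs in at least $\beta d$ coordinates.

Take a grid of mesh at most $1/d$ in $[-\epsilon,\epsilon]^d$, with $e^{O(d\log d)}$ points. The score $\psi$ is $\Delta$-Lipschitz in $x$. Hence an error under any attack implies that, for the nearest grid attack $\mathbf e$, some $j\ne1$ has
$$S_j:=\sum_i\psi(\boldsymbol\mu_1[i],\boldsymbol\mu_j[i],\mathbf X[i])\ge-\Delta,\qquad\mathbf X=\boldsymbol\mu_1+\mathbf e+\mathbf N.$$

Fix a grid attack. The event $\mathcal T=\{\sum_ia(\boldsymbol\mu_1[i],\mathbf X[i])\ge dR'\}$ has probability $1-o(1)$, uniformly in $\mathbf e$, by Chebyshev's inequality. Set
$$\xi_j=\mathbf 1\{j\text{ is distant}\}\,\Pr\nolimits_{\mathbf N}(S_j\ge-\Delta,\ \mathcal T).$$
These variables are independent. Markov's inequality gives $\sum_j\mathbb E\xi_j\le Me^{\Delta-dR'}=o(1)$.

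By (11), $\mathbb Ee^{\psi(u,u',u+e+N)/2}=e^{-(u-u')^2/8+O(\epsilon)}$ uniformly over $|e|\le\epsilon$. For small $\epsilon$, this is at most some $\vartheta<1$ when $u\ne u'$, and it equals one when $u=u'$. Therefore $\xi_j\le K:=e^{\Delta/2}\vartheta^{\beta d}$. For fixed $t>0$, the Chernoff bound yields
$$\Pr\Big(\sum_j\xi_j\ge t\Big)\le\exp\Big(-\frac{t-2\sum_j\mathbb E\xi_j}{K}\Big).$$
This is doubly exponentially small, so a union bound covers the grid. With probability tending to one, every noise-agnostic attack on class 1 thus causes error probability at most $t+o(1)$. This proves part 3. $\blacksquare$

## References

[1] B. Puranik, U. Madhow and R. Pedarsani, "Generalized likelihood ratio test for adversarially robust hypothesis testing," arXiv:2112.02209, 2021.

[2] A. N. Bhagoji, D. Cullina and P. Mittal, "Lower bounds on adversarial robustness from optimal transport," *NeurIPS*, 2019.

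[3] E. Dobriban, H. Hassani, D. Hong and A. Robey, "Provable tradeoffs in adversarially robust classification," arXiv:2006.05161.

[4] N. García Trillos, M. Jacobs and J. Kim, "The multimarginal optimal transport formulation of adversarial multiclass classification," *J. Mach. Learn. Res.*, vol. 24, 2023.

[5] S. Dai et al., "Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker," arXiv:2302.10722.

[6] L. Gnecco Heredia, M. Sammut, M. S. Pydi, R. Pinot, B. Negrevergne and Y. Chevaleyre, "Unveiling the role of randomization in multiclass adversarial classification: Insights from graph theory," *AISTATS*, 2025.

[7] I. Csiszár and J. Körner, "On the capacity of the arbitrarily varying channel for maximum probability of error," *Z. Wahrsch. Verw. Gebiete*, vol. 57, 1981.

[8] V. Guruswami, J. Mosheiff, N. Resch, S. Silas and M. Wootters, "Threshold rates for properties of random codes," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

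[9] Y. Zhang, A. J. Budkuley and S. Jaggi, "Generalized list decoding," arXiv:1909.04264.

[10] V. Suresh, E. Ruzomberka and D. J. Love, "Stochastic-adversarial channels: Online adversaries with feedback snooping," arXiv:2104.07194.

[11] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[12] D. Conlon and W. T. Gowers, "Combinatorial theorems in sparse random sets," *Ann. of Math.*, vol. 184, 2016.

[13] J. Hązła, T. Holenstein and E. Mossel, "Product space models of correlation: Between noise stability and additive combinatorics," *Discrete Analysis*, 2018.

[14] H. G. Kellerer, "Duality theorems for marginal problems," *Z. Wahrsch. Verw. Gebiete*, vol. 67, 1984.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[16] I. Csiszár, "$I$-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, 1975.
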